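# Limits of Graph Signal Sampling for Inductive One-Bit Matrix Completion: an All-Scale Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form methods for inductive one-bit matrix completion assume that each user's ratings are smooth on an item-item graph. We ask how smooth they can be when the graph and the regularizer are chosen freely. Our structural hypothesis is that tastes vary gradually: two users who disagree on $D$ items are linked by a chain of users whose consecutive members disagree on at most $h\le D$ items. For every such chain we prove an inequality that constrains all scales of the regularizer's spectrum at once. It implies that the rating matrix has max-norm $\Omega(\log(D/h))$, so the triangular matrix is extremal up to a constant.

For a fixed distribution of users, the scales do not simply add. Some distribution on the chain has mean squared distance $\Omega\big(D/(k\sqrt{\log(D/h)})\big)$ from every $k$-dimensional space, for all $k\le D/(36h)$ simultaneously. A construction from projective planes shows that the square-root logarithm is necessary, up to a factor $\sqrt{\log\log D}$. We also obtain a single-bandwidth bound whose constant $1/12$ is optimal for integer ratings, and a lower bound for affine filters under one-sided label noise.

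## 1 Introduction

A recommender often has to serve a new user from a few recorded likes. The user is an unknown vector $y\in\{0,1\}^n$. The system sees $s$, obtained from $y$ by erasing each one independently with probability $\rho\in(0,1)$. Chen et al. (2023) treat $y$ as a signal on an item-item graph with Laplacian $\mathcal L$. Their GS-IMC estimator is

$$\hat y=(I+R(\mathcal L)/\varphi)^{-1}s,$$

where $R$ is a regularization function and $\varphi>0$. Their error bounds assume that $y$ is bandlimited, and their experiments compare two graphs and four choices of $R$.

How much could a better graph or a better $R$ achieve? If users fall into a few types, all of them can be made bandlimited. We study the opposite case, in which one taste passes into another through small changes. This happens, for example, when a user's true preferences drift one item at a time.

If items are only ever switched on, the rating matrix is essentially triangular and the answer is classical. The increments are orthogonal, the squared distance from the best $k$-dimensional space has order $D/k$, and the max-norm is logarithmic (Ohlberger & Rave, 2016; Kwapień & Pełczyński, 1970; see **Appendix A**).

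General chains raise two difficulties. First, an item may change arbitrarily often, so increments need not be orthogonal. Second, the users who are hard at one bandwidth may be easy at another, so bounds for separate bandwidths cannot be summed. We handle both by viewing the chain as a path over a mountain pass of a periodic energy. We then lower that energy item by item, at rates given by leverage scores. For one-bit chains with parameters $D,h$ as in the abstract, the contributions are:

- **All-Scale Inequality.** Theorem 3 restricts the spectrum of every quadratic regularizer under which the chain is smooth. It gives the optimal order $\log(D/h)$ for the max-norm.
- **A Square-Root Logarithm for Fixed Populations.** Theorem 7 determines, within a factor $\sqrt{\log\log}$, the worst-case loss from requiring one distribution to be hard at all bandwidths.
- **Optimal Constant at One Scale.** Theorem 5 has leading constant $1/12$. This is optimal for integer ratings and within a factor $12/\pi^2<1.22$ of optimal for one-bit ratings.
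- **Limit on Closed-Form Filters.** Suppose $D=\Omega(n)$, $h=O(1)$, $\rho$ is fixed and each item is liked by a constant fraction of users. Then every affine filter has worst-case mean squared error $\Omega(n^{-1/2})$ per item.

## 2 Preliminaries

Norms are Euclidean. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Bandlimitedness).** The Paley–Wiener space $\mathrm{PW}_\omega(\mathcal G)$ is spanned by the eigenvectors of $\mathcal L$ with eigenvalue at most $\omega$.

**Definition 2 (Chain).** Let $1\le h\le D$. A *$(D,h)$-chain* is a sequence $y_0,\dots,y_T\in\mathbb Z^n$ whose consecutive members differ in at most $h$ entries and whose ends differ in exactly $D$ entries. It is *one-bit* if it lies in $\{0,1\}^n$. The length $T$ is unrestricted. We write $\ell=\lfloor\log_2(D/h)\rfloor$.

The max-norm $\gamma_2(Y)$ is the least $\gamma$ such that $Y=XZ$, with rows of $X$ of norm at most $\gamma$ and columns of $Z$ of norm at most $1$.

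## 3 Lower Bounds for Every Graph

### 3.1 Graph Definition

We state our bounds for arbitrary positive semidefinite matrices and subspaces. Allowing all weighted graphs leads to almost the same generality. Let $P$ project onto any subspace containing $\mathbf 1$, and let $P_0=\mathbf 1\mathbf 1^\top/n$. For small $\eta>0$, the matrix $P_0+\eta(P-P_0)$ has positive entries and unit row sums. It defines a weighted graph with loops whose space $\mathrm{PW}_{1-\eta}$ is the given subspace.

### 3.2 All Scales at Once

**Theorem 3 (All-Scale Inequality).** Let $y_0,\dots,y_T$ be a one-bit $(D,h)$-chain. Let $A\succeq0$ satisfy $(y_t-y_0)^\top A(y_t-y_0)\le D$ for all $t$, and let $n_i$ count the eigenvalues of $A$ that are at most $2^i$. Then $n_0\ge1$ and

$$\sum_{i=0}^{\ell}\frac{2^i}{n_0+n_1+\dots+n_i}\le C. \tag{1}$$

**Corollary 4 (Regularizers and Max-Norm).** For every one-bit $(D,h)$-chain and every $A\succ0$,

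$$\Big(\max_t y_t^\top Ay_t\Big)\operatorname{tr}A^{-1}\ \ge\ cD\log^2(2D/h). \tag{2}$$

Every matrix $Y$ that has the members of the chain among its columns satisfies $\gamma_2(Y)\ge c\log(2D/h)$.

**Remark.** With $A=R(\mathcal L)$, inequality (2) bounds the GS-IMC penalty from below for every graph and every positive $R$. The max-norm bound has optimal order (Section 5). The proofs are in **Appendix C**.

### 3.3 One Scale

**Theorem 5 (One Scale).** For every $(D,h)$-chain, every $0\preceq A\preceq I$ and every $b\in\mathbb R^n$,

$$\max_t\,(y_t-b)^\top A(y_t-b)\ \ge\ \frac{D}{12\,(\operatorname{tr}(I-A)+2)}-\frac h4. \tag{3}$$

Over integer chains, the constant $1/12$ cannot be increased.

**Remark.** Let $I-A$ project onto a $k$-dimensional Paley–Wiener space. Any estimator with output in that space has squared error at least $D/(12(k+2))-h/4$ for some user. This covers the truncated versions of GS-IMC and of its Bayesian extension BGS-IMC.

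In the setting of Theorem 3, let $I-A$ in (3) be the spectral projector counted by $n_i$, and take $b=y_0$. The left side of (3) is then at most $D2^{-i}$, and $h\le D2^{-i}$ for $i\le\ell$. Since $n_i+2\le3n_i$,

$$n_i\ge 2^i/45\qquad(0\le i\le\ell). \tag{4}$$

These separate bounds yield only $\gamma_2(Y)\ge c\sqrt{\log(2D/h)}$. The full logarithm comes from (1). Inequality (3) is proved in **Appendix D**.

### 3.4 Error Analysis

**Corollary 6 (Error Analysis, with Label Noise).** Let $\mathcal Y\subseteq\{0,1\}^n$ contain a $(D,h)$-chain. Suppose that under some distribution on $\mathcal Y$, every item is liked with probability at least $q>0$. Put $\sigma^2=\rho/(1-\rho)$. Every estimator $\hat y$ that is affine in $s$ satisfies

$$\max_{y\in\mathcal Y}\mathbb E\|\hat y-y\|^2\ \ge\ \sqrt{q\sigma^2D/48}-\max\{h/8,\ q\sigma^2\}.$$

**Remark.** The estimator may depend on $\mathcal Y$ and $\rho$, so unlimited training data does not avoid the bound. The proof is in **Appendix E**.

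## 4 Bounds for a Fixed Population

### 4.1 Problem Formulation

In practice, a graph is fitted to a distribution $\nu$ of users and the bandwidth is tuned afterwards. Define

$$\mathcal E_k(\nu)=\min_{\dim Z\le k}\ \mathbb E_{y\sim\nu}\operatorname{dist}(y,Z)^2,$$

where $Z$ ranges over linear subspaces. Theorem 5 suggests that every chain might carry a single $\nu$ with $\mathcal E_k(\nu)\ge cD/k$ for all $k\le cD/h$. This is false.

### 4.2 The Square-Root Logarithm

**Theorem 7 (Fixed Population).**

(i) Every one-bit $(D,h)$-chain with $D\ge36h$ carries a distribution $\nu$ such that

$$\mathcal E_k(\nu)\ge\frac{cD}{k\sqrt{\log(D/h)}}\qquad\text{for all }1\le k\le \frac{D}{36h}.$$

(ii) For infinitely many $D$ there is a one-bit $(D,1)$-chain on which every distribution $\nu$ has some $1\le k\le D/36$ with

$$\mathcal E_k(\nu)\le\frac{CD}{k}\sqrt{\frac{\log\log D}{\log D}}.$$

**Remark.** Part (ii), together with the proof of (i), shows that the denominator in (1) cannot be replaced by $n_i$. Both parts are proved in **Appendix F**.

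## 5 Examples

### 5.1 Threshold Users

Let $y_t$ be the indicator of $\{0,\dots,t-1\}\subseteq\mathbb Z_n$, for $0\le t\le n$. This is an $(n,1)$-chain with $q=1$. Its matrix has max-norm $\Theta(\log n)$ (Kwapień & Pełczyński, 1970; see Bansal & Nikolov, 2026, §7.4.1). Repeating each item $h$ times shows that the max-norm bound is tight for every $h$.

Let $f(v)=(v\bmod n)/n$, so that $y_t+f=f(\cdot-t)+t/n$. The squared orthonormal Fourier coefficient of $f$ at frequency $j\ne0$ is $1/(4n\sin^2(\pi j/n))$. For odd $k\le n$, let $P$ project onto the $k$ lowest frequencies of the cycle graph. By convexity,

$$\|(I-P)(y_t+f)\|^2\le\int_{k/2}^{n-k/2}\frac{dx}{4n\sin^2(\pi x/n)}\le\frac{n}{\pi^2k}.$$

So the best one-bit constant in (3) lies in $[1/12,\,1/\pi^2]$.

The affine filter $\hat y=P(s/(1-\rho)+f)-f$ has risk at most $n/(\pi^2k)+k\sigma^2$. For fixed $\rho$ and the best $k$, this is $O(\sqrt n)$, which matches Corollary 6. In contrast, filling in ones up to the last observed like has risk at most $\sum_{j\ge1}\rho^j=\sigma^2$.

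### 5.2 Integer Ratings Attaining $1/12$

We use the expansion

$$\operatorname{dist}(x,\mathbb Z)^2=\frac1{12}+\sum_{m\ge1}\frac{(-1)^m}{\pi^2m^2}\cos2\pi mx. \tag{5}$$

Fix $M\ge2$. Let $\mathcal A$ consist of the integers $\prod_{p\le M}p^{e_p}$, with $p$ prime and $0\le e_p<K$. Let $c_m(t)$ be the mean of $\cos2\pi mat$ over $a\in\mathcal A$.

For $m\le M$ we have $|m\mathcal A\,\triangle\,\mathcal A|/|\mathcal A|\to0$ as $K\to\infty$. So for large $K$, $|c_m(t)-c_1(t)|\le1/M$ for all $t$ and all $m\le M$. Positivity of the Fejér kernel gives $1+2\sum_{m<M}(1-m/M)c_m\ge0$, hence $c_1\ge-3/M$. By (5), the mean of $\operatorname{dist}(at,\mathbb Z)^2$ over $\mathcal A$ is

$$\frac{1-c_1(t)}{12}+O(1/M)\le\frac1{12}+O(1/M).$$

Follow a nearest integer vector to $(at)_{a\in\mathcal A}$ as $t$ runs from $0$ to $1$, changing one entry at a time at ties. Do this successively on $k$ disjoint copies of $\mathcal A$. The result is a $(D,1)$-chain with $D=k|\mathcal A|$. It stays within squared distance $(1/12+O(1/M))D/k$ of a $k$-dimensional space. Taking $M$, $K$ and $k$ large proves the last claim of Theorem 5.

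## 6 Conclusion

Gradual variation alone limits how smooth one-bit ratings can be on any graph. For the max-norm, and for each bandwidth separately, threshold users are the most favorable case up to constants. For a fixed population with a tuned bandwidth, other chains do better, by about a square-root logarithm and no more.

## Appendix A: Related Work

**One-bit matrix completion.** Cai & Zhou (2013) work under a max-norm constraint. Hsieh et al. (2015) treat positive-only data under a nuclear-norm constraint. These are recovery guarantees given a complexity bound. Corollary 4 concerns how small such a bound can be for the one-bit matrix itself.

**Max-norm of Boolean matrices.** The logarithmic bound for the triangular matrix is due to Kwapień & Pełczyński (1970). Goh & Hatami (2025) study the structure of Boolean matrices of small max-norm, using among other things that a sign matrix has max-norm at least the square root of its Littlestone dimension. Our hypothesis is metric and specifies no triangular submatrix or mistake tree.

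**Widths and linear smoothers.** Ohlberger & Rave (2016) and Greif & Urban (2019) prove $k^{-1/2}$ width bounds for particular moving discontinuities, using orthogonal increments. Sadhanala et al. (2016) show that linear smoothers are suboptimal on total variation balls over grids.

**Techniques.** Pass heights and deformation arguments come from Ambrosetti & Rabinowitz (1973). That a pass cannot sit at a strict local minimum is classical; see Hofer (1985). Lemma 8 is a quantitative form of this fact. Leverage scores are standard in graph sampling (Puy et al., 2015). Paying for the removal of high-leverage points with a volume potential follows Dunagan & Vempala (2004). Section 5.2 uses the standard multiplicative Følner sets.

## Appendix B: Limitation and Future Work

The error bounds concern the squared error of real-valued scores. They do not cover ranking metrics or scores that are rounded afterwards. The constants in (1) and (2) are not optimized. The exact one-bit constant in (3) and the factor $\sqrt{\log\log D}$ in Theorem 7 remain open.

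## Appendix C: Proof of Theorem 3 and Corollary 4

For a fixed endpoint $z$ and a continuous function $G$, define the *pass height* $\beta(G)$ as the infimum, over continuous paths from $0$ to $z$, of the maximum of $G$ on the path. Clearly $|\beta(G)-\beta(G')|\le\sup|G-G'|$. Lemma 8 is stated and proved at the end of this appendix.

**Proof of Theorem 3.** The vector $y_T-y_0$ has squared norm $D$ and Rayleigh quotient at most $1$, so $n_0\ge1$.

**Step 1: normalization.** Restrict to the $D$ items on which $y_0$ and $y_T$ differ. Let $z_t$ be the restriction of $y_t-y_0$, and let $z=z_T\in\{\pm1\}^D$.

Define $x^\top A'x$ as the minimum of $u^\top Au$ over extensions $u$ of $x$. A minimizer can be chosen linear in $x$, and $\|u\|\ge\|x\|$. By the min-max principle, $A'$ has at most $n_i$ eigenvalues in $[0,2^i]$. Put

$$A''=A'+I,\qquad B=A''-\frac{A''zz^\top A''}{z^\top A''z}.$$

Then $B\succeq0$, $Bz=0$ and $z_t^\top Bz_t\le2D$. By interlacing, $B\succeq I$ on $z^\perp$, and $B$ has at most $n_i+1\le2n_i$ eigenvalues in $[0,2^i]$.

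For weights $w\in[0,2^\ell]^D$, set $W=\operatorname{diag}(w)$, $Q=B+W$ and

$$G_w(x)=x^\top Bx+\pi^{-2}\sum_v w_v\sin^2\pi x_v.$$

On the polygon through the $z_t$, at most $h$ coordinates are non-integers at any point. Hence

$$0\le\beta(G_w)\le2D+h2^\ell/\pi^2\le3D. \tag{6}$$

Call $w$ *active* if at least $D/2$ weights exceed $1$. Suppose $w$ is active, and write $u=\alpha z+u'$ with $u'\perp z$. Then $\|u'\|^2\le u^\top Bu$ and

$$\alpha^2D/2\le\sum_{w_v>1}(u_v-u'_v)^2\le2u^\top Wu+2\|u'\|^2\le2u^\top Qu.$$

Therefore $I\preceq5Q$.

**Step 2: a leverage score for each scale.** Let $S_0=\{v:w_v\le1\}$, and let $S_i=\{v:2^{i-1}<w_v\le2^i\}$ for $1\le i\le\ell$. Let $P_i$ be the spectral projector of $B$ on $[0,2^{i+4}]$. Summing a geometric series for each eigenvalue gives

$$\sum_{i\ge0}2^i\|(I-P_i)u\|^2\le\tfrac18u^\top Bu. \tag{7}$$

Define

$$W_i=\operatorname{diag}(\min\{w_v,2^i\}),\qquad M_i=B+I+P_iW_iP_i,$$

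and put $g_v=(P_iM_i^{-1}P_i)_{vv}$ for $v\in S_i$. We have

$$u^\top P_iW_iP_iu\le2u^\top Wu+2^{i+1}\|(I-P_i)u\|^2.$$

For active $w$, this together with (7) and $I\preceq5Q$ gives $M_i\preceq7Q$. By Cauchy–Schwarz,

$$(P_iu)_v^2\le7g_v\,u^\top Qu\qquad(v\in S_i). \tag{8}$$

The Hessian satisfies

$$u^\top\nabla^2G_w(x)u=2u^\top Qu-4\sum_vw_v\sin^2(\pi x_v)\,u_v^2.$$

For $v\in S_i$, bound $u_v^2\le2(P_iu)_v^2+2((I-P_i)u)_v^2$. Apply (8) to the first term. By (7), the second terms contribute at most $u^\top Bu\le u^\top Qu$ in total. Thus, for active $w$,

$$\nabla^2G_w(x)\succeq(1-\Psi(x))Q,\qquad\Psi(x)=56\sum_vw_vg_v\sin^2\pi x_v. \tag{9}$$

**Step 3: a budget for each scale.** For $1\le i\le\ell$, let

$$\Phi_i(w)=\ln\frac{\det M_i}{\det(B+I)},\qquad X_i(w)=\sum_v\operatorname{length}\big([0,w_v]\cap[2^{i-1},2^i]\big).$$

Both are continuous and nondecreasing in each weight. Since $W_i\preceq2^iI$, the value $\Phi_i$ is at most the sum of $\ln(1+2^i/(\mu+1))$ over the eigenvalues $\mu\le2^{i+4}$ of $B$.

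If $m\ge0$ is the least integer with $\mu\le2^m$, that term is at most $\ln(1+2^{i-m+1})\le i+5-m$. This is the number of $j\in\{0,\dots,i+4\}$ with $\mu\le2^j$. Consequently

$$0\le\Phi_i\le b_i:=2(n_0+\dots+n_{i+4}). \tag{10}$$

**Step 4: the potential.** Put $\kappa=56\pi^2$ and $\theta_i=1/(8\kappa b_i)$. The function

$$J(w)=\beta(G_w)+\sum_{i=1}^\ell\big(\kappa D2^i\theta_i^2\,\Phi_i(w)-\theta_iX_i(w)\big)$$

is continuous, so it attains its minimum on $[0,2^\ell]^D$. We claim that no active $w$ is a minimizer.

Let $w$ be active and set $w'_v=w_v(1-\eta\kappa g_v)$. For small $\eta>0$, the sets $S_i$ are unchanged and $G_{w'}=G_w-\eta\Psi$. By (9) and Lemma 8, $\beta(G_{w'})\le\beta(G_w)-\eta/2$. Also

$$X_i(w')=X_i(w)-\eta\kappa\sum_{v\in S_i}w_vg_v,$$

$$\Phi_i(w')\le\Phi_i(w)-\eta\kappa\sum_{v\in S_i}w_vg_v^2+O(\eta^2).$$

The last line uses monotonicity in the weights outside $S_i$, and that $g_v$ is the left derivative of $\Phi_i$ in $w_v$ for $v\in S_i$. Therefore

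$$\frac{J(w')-J(w)}{\eta}\le-\frac12+\sum_{i=1}^\ell\sum_{v\in S_i}\kappa w_v\big(\theta_ig_v-\kappa D2^i\theta_i^2g_v^2\big)+O(\eta).$$

The bracket is at most $1/(4\kappa D2^i)$ and $w_v\le2^i$. So each of the at most $D$ summands is at most $1/(4D)$. The right side is negative for small $\eta$, which proves the claim.

At a minimizer we therefore have $X_i\le D2^{i-2}$, and so $\min J\ge-\sum_i\theta_iD2^{i-2}$. At $w=2^\ell\mathbf 1$, (6) and (10) give

$$J\le3D+\sum_i\big(\kappa D2^i\theta_i^2b_i-\theta_iD2^{i-1}\big).$$

Comparing the two bounds,

$$3\ge\sum_{i=1}^\ell2^i\big(\theta_i/4-\kappa b_i\theta_i^2\big)=\frac1{64\kappa}\sum_{i=1}^\ell\frac{2^i}{b_i}.$$

Shifting the index by four bounds the terms of (1) with $i\ge5$. The remaining terms sum to at most $31$. ∎

**Proof of Corollary 4.** Inequality (2) is invariant under scaling of $A$. Normalize $\max_ty_t^\top Ay_t=D/4$, so that Theorem 3 applies. Summing geometric series,

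$$\sum_{i\ge0}2^{-i}(n_0+\dots+n_i)=2\sum_{i\ge0}2^{-i}n_i\le4\operatorname{tr}A^{-1}.$$

Cauchy–Schwarz and (1) give $(\ell+1)^2\le4C\operatorname{tr}A^{-1}$, which proves (2).

For the max-norm, keep only the $D$ rows on which the ends differ. Take a factorization $Y=XZ$ as in Section 2 and put $A=(XX^\top+\epsilon I)^{-1}$. Then $y_t^\top Ay_t\le1$ and $\operatorname{tr}A^{-1}\le D(\gamma^2+\epsilon)$. Apply (2) and let $\epsilon\to0$. ∎

**Lemma 8 (Lowering a Pass).** Let $Q\succeq0$ with $Qz\ne0$. Let $G,\Psi\ge0$ be invariant under translation by $\ker Q$. Suppose that $\Psi$ is Lipschitz, that $G$ is $C^2$ with bounded Hessian, that $G(0)=G(z)=0$, and that $\nabla^2G\succeq(1-\Psi)Q$ everywhere. Then for each $a\in(0,1)$ and all sufficiently small $\eta>0$,

$$\beta(G-\eta\Psi)\le\beta(G)-a\eta.$$

*Proof.* Let $\Pi$ project onto the range of $Q$, and let $\lambda$ be the least positive eigenvalue of $Q$. Put $\delta=(1-a)/2$. Choose $0<r\le\|\Pi z\|/2$ so that $\|\Pi(x-x')\|\le2r$ implies $|\Psi(x)-\Psi(x')|\le\delta$. Let $\zeta=\min\{r,\delta\lambda r/4\}$, and let $\Lambda\ge1$ bound the norm of the Hessian.

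The continuous map $x\mapsto x^+=x-\nabla G(x)/\Lambda$ fixes $0$ and $z$, since both minimize $G$. It satisfies $G(x^+)\le G(x)-\|\nabla G(x)\|^2/(2\Lambda)$. Take a path from $0$ to $z$ on which $G\le M$, and a point $x$ on it. There are three cases.

1. If $\Psi(x^+)\ge a$, then $(G-\eta\Psi)(x^+)\le M-a\eta$.
2. If $\|\nabla G(x)\|\ge\zeta$, then $G(x^+)\le M-\zeta^2/(2\Lambda)$.
3. Otherwise $\|x^+-x\|\le r$, so $\Psi(x+u)\le1-\delta$ whenever $\|\Pi u\|\le r$. One endpoint is at $\Pi$-distance at least $r$ from $x$. The path therefore contains a point $x+u$ with $\|\Pi u\|=r$. Since $\nabla G(x)$ lies in the range of $\Pi$, Taylor's formula gives
$$M\ge G(x+u)\ge G(x)-\zeta r+\delta\lambda r^2/2.$$
Hence $G(x^+)\le M-\delta\lambda r^2/4$.

For $\eta\le\min\{\zeta^2/(2\Lambda),\ \delta\lambda r^2/4\}$, the image path has $G-\eta\Psi\le M-a\eta$ throughout. This threshold does not depend on the path, so we may take the infimum over paths. ∎

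## Appendix D: Proof of Theorem 5

We first prove a continuous statement. Let $B\succeq0$, and let $z\in\mathbb Z^n$ have $D$ nonzero entries and satisfy $Bz=0$. Then

$$\beta\big(x^\top Bx+\operatorname{dist}(x,\mathbb Z^n)^2\big)\ge\frac D{12\kappa},\qquad\kappa:=\operatorname{tr}(I+B)^{-1}. \tag{11}$$

**Step 1: heat flow.** Let $\phi_\tau$ be the series (5) with its $m$-th term multiplied by $\xi^{m^2}$, where $\xi=e^{-2\pi^2\tau}$. For $0<\tau<\infty$ we have $\partial_\tau\phi_\tau=\frac12\phi_\tau''=1-\vartheta_\tau$, where

$$\vartheta_\tau(x)=1+2\sum_{m\ge1}(-1)^m\xi^{m^2}\cos2\pi mx.$$

Jacobi's triple product states that

$$\vartheta_\tau(x)=\prod_{m\ge1}(1-\xi^{2m})(1-2\xi^{2m-1}\cos2\pi x+\xi^{4m-2}).$$

Hence $\delta_\tau(x):=\vartheta_\tau(x)-\vartheta_\tau(0)\ge0$ and $w(\tau):=1-\vartheta_\tau(0)\in(0,1)$. Put $f_\tau=\phi_\tau-\phi_\tau(0)$ and $\mu(\tau)=\frac1{12}-\phi_\tau(0)$. Then

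$$\partial_\tau f_\tau=-\delta_\tau,\qquad\tfrac12f_\tau''=w(\tau)-\delta_\tau,\qquad\mu'=-w.$$

At $\tau=\infty$, the quantities $f$, $\mu$ and $w$ vanish. It follows that $0\le f_\tau\le\operatorname{dist}(\cdot,\mathbb Z)^2$. Also $\mu(0)=1/12$.

**Step 2: a separate time for each item.** Fix $\epsilon>0$ and $\kappa'>\kappa$. Let $\tau_v$ range over $[\epsilon,\infty]$ if $z_v\ne0$, and set $\tau_v=\infty$ otherwise. Define

$$G_\tau(x)=x^\top Bx+\sum_vf_{\tau_v}(x_v),\qquad J(\tau)=\beta(G_\tau)-\frac1{\kappa'}\sum_v\mu(\tau_v).$$

The function $J$ is continuous on a compact set. Suppose that at a minimizer, the set $F=\{v:\tau_v<\infty\}$ is nonempty. Put $W=\operatorname{diag}(w(\tau_v))$ and $Q=B+W$. Then $Qz\ne0$.

For small $\alpha>0$ we have $W+\alpha I\preceq I$, and so

$$\operatorname{tr}W(Q+\alpha I)^{-1}\le n-\operatorname{tr}B(Q+\alpha I)^{-1}\le n-\operatorname{tr}B(B+I)^{-1}=\kappa.$$

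Thus $m_v=\lim_{\alpha\downarrow0}((Q+\alpha I)^{-1})_{vv}$ is finite for $v\in F$, and $\sum_{v\in F}m_vw(\tau_v)\le\kappa$. Cauchy–Schwarz gives $u_v^2\le m_v\,u^\top Qu$. Therefore

$$\nabla^2G_\tau\succeq(1-\Psi)\,2Q,\qquad\Psi(x)=\sum_{v\in F}m_v\delta_{\tau_v}(x_v).$$

Increase $\tau_v$ by $\eta m_v$ for each $v\in F$. This changes $G_\tau$ by $-\eta\Psi+O(\eta^2)$, uniformly in $x$. Apply Lemma 8 with the matrix $2Q$ and with $\kappa/\kappa'<a<1$. The change in $J$ is at most

$$-a\eta+\eta\kappa/\kappa'+O(\eta^2),$$

which is negative for small $\eta$. This contradicts minimality.

So the minimum is attained at $\tau\equiv\infty$, where $J\ge0$. Taking $\tau_v=\epsilon$ on the support of $z$ gives $\beta(G_\tau)\ge D\mu(\epsilon)/\kappa'$. Letting $\epsilon\to0$ and $\kappa'\to\kappa$ proves (11).

**Step 3: chains.** Let $P$ project onto the span of $A^{1/2}(y_0-b)$ and $A^{1/2}(y_T-b)$. For $0<\epsilon<1$, put

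$$A'=(1-\epsilon)A^{1/2}(I-P)A^{1/2},\qquad B=A'(I-A')^{-1}.$$

Then $A'\preceq A$, and $A'$ annihilates both $y_0-b$ and $y_T-b$. Moreover

$$\operatorname{tr}(I+B)^{-1}=\operatorname{tr}(I-A')\le\operatorname{tr}(I-A)+2+\epsilon n.$$

Let $E$ be the left side of (3), and let $p$ run along the polygon through the points $y_t-y_0$. By convexity, $p^\top A'p\le E$. The point $x=(I-A')p$ runs from $0$ to $z=y_T-y_0$, and $Bz=0$. At most $h$ entries of $p$ are non-integers, so

$$x^\top Bx+\operatorname{dist}(x,\mathbb Z^n)^2\le x^\top Bx+\|x-p\|^2+\frac h4=p^\top A'p+\frac h4\le E+\frac h4.$$

Apply (11) and let $\epsilon\to0$. Optimality was shown in Section 5.2. ∎

## Appendix E: Proof of Corollary 6

Write $\hat y=Hs/(1-\rho)+b'$, and let $H_v$ be the $v$-th column of $H$. Then

$$\mathbb E\|\hat y-y\|^2=\|(I-H)y-b'\|^2+\sigma^2\sum_vy_v\|H_v\|^2.$$

Let $\mathcal R$ be the maximum risk over $\mathcal Y$. Averaging the second term over the given distribution yields $\mathcal R\ge q\sigma^2\|H\|_F^2$.

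Choose $b$ so that $(I-H)b$ is the projection of $b'$ onto the range of $I-H$. Then $\|(I-H)(y-b)\|^2\le\mathcal R$ on $\mathcal Y$.

Let $u_j$ be the right singular vectors of $I-H$, with singular values $x_j$. Set $A=\sum_j\min\{2x_j^2,1\}u_ju_j^\top$. Since $\|Hu_j\|\ge|1-x_j|$ and $1-2x^2\le2(1-x)^2$, we get $\operatorname{tr}(I-A)\le2\|H\|_F^2$. Theorem 5 now gives

$$\mathcal R+\frac h8\ge\frac D{48(\|H\|_F^2+1)}.$$

Hence $(\mathcal R+h/8)(\mathcal R+q\sigma^2)\ge q\sigma^2D/48$, and the claim follows. ∎

## Appendix F: Proof of Theorem 7

### F.1 Proof of the First Part

Let $k$ range over the powers of two in $[1,D/(18h)]$. Define $\gamma$ by $\gamma D=\max_\nu\min_kk\,\mathcal E_k(\nu)$.

Apply the minimax theorem to the convex hull of the matrices $k(I-P)$, where $P$ is an orthogonal projector of rank at most $k$. It yields probabilities $p_k$ and matrices $0\preceq A_k\preceq I$ with $\operatorname{tr}(I-A_k)\le k$, such that

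$$\sum_kp_kk\;y_t^\top A_ky_t\le\gamma D\qquad\text{for all }t.$$

Theorem 5 gives $\max_tk\,y_t^\top A_ky_t\ge D/36-D/72$. Hence $p_k\le72\gamma$, and in particular $\gamma>0$.

The matrix $A=(4\gamma)^{-1}\sum_kp_kkA_k$ satisfies the hypothesis of Theorem 3. Let $n_i$ be its eigenvalue counts, and put $a_k=p_kk/(8\gamma)\le9k\le D/h$.

The indices with $a_k<1$ have total probability at most $\sum_k8\gamma/k\le16\gamma$. For every other $k$, the integer $i=\lfloor\log_2a_k\rfloor$ lies in $[0,\ell]$, and $p_k\le16\gamma2^i/k$. We have $A\succeq2a_kA_k$, and $A_k$ has at most $2k$ eigenvalues in $[0,1/2]$. Therefore $n_i\le2k$. For each $i$, summing over the powers of two $k\ge n_i/2$ gives

$$1\le16\gamma+64\gamma\sum_{i=0}^\ell\frac{2^i}{n_i}. \tag{12}$$

By (4), $n_i\ge\max\{n_j,2^i/45\}$ for $j\le i\le\ell$. Splitting the sum at $2^i=45n_j$ gives $\sum_{i=j}^\ell2^i/n_i^2\le180/n_j$. Cauchy–Schwarz and (1) then yield

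$$\Big(\sum_{i=0}^\ell\frac{2^i}{n_i}\Big)^2\le C\sum_{i=0}^\ell\frac{2^i(n_0+\dots+n_i)}{n_i^2}\le180\,C(\ell+1).$$

With (12), this gives $\gamma\ge c/\sqrt{\ell+1}$. For a general $k\le D/(36h)$, round up to a power of two and use that $\mathcal E_k$ is nonincreasing in $k$. ∎

### F.2 Proof of the Second Part

The construction has $L$ levels of items that share the same dimensions. An item is switched using lower levels as temporary storage. The error at one scale is proportional to the number of levels descended at that scale. Across $L$ nested scales, the total descent is still less than $L$.

**Step 1: one scale.** Let $L\ge4$ be a power of two, and let $r=L^2+L+1$. Let $U$ be the $r\times r$ incidence matrix of the projective plane of order $L$. Each column has $L+1$ ones and $U^\top U=LI+\mathbf 1\mathbf 1^\top$. Hence $\|U^{-1}\|=L^{-1/2}$.

Put $\mathcal C=[L]\times[r]^L$ and $N=|\mathcal C|=Lr^L$. A *node* is a triple $(g,j,u)\in[L]\times\mathcal C$, and $g$ is its *level*. Let $U_g$ act on $\mathbb R^{\mathcal C}$ as $U$ in the coordinate $u_g$.

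For $g\ge2$, the *children* of $(g,a)$, where $a\in\mathcal C$, are the $L+1$ nodes $(g-1,a')$ with $U_g(a',a)=1$. Each generation alters a different coordinate, so the descendants of a node form a tree.

A *line* is a set $\{(g,j,u):j\in[L]\}$. To *grow* it, switch on the trees rooted at its nodes one after another, each in depth-first preorder. To *clear* it, run this process backwards.

Routine $\mathcal F_g$ starts with all nodes of level at most $g$ off. For each line of level $g$, it grows the line and then, if $g\ge2$, clears its $L+1$ child lines. At the end, level $g$ is on and all lower levels are off. The routine has two properties.

**(a)** *When $\mathcal F_g$ switches $(g',a)$, every node $(g'',a)$ with $g''<g'$ is off.*

Below level $g$, only nodes in the trees of the current line can be on. Write $a=(j,u')$. Suppose $(g',a)$ and $(g'',a)$ both lie in these trees, and hence in the one with index $j$. The ancestor of $(g'',a)$ at level $g'$ is determined by the coordinates $u'_m$ with $m>g'$, so it is $(g',a)$. In preorder and in its reverse, the descendants of the node being switched are off. This proves (a).

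For the second property, write $x_m\in\mathbb R^{\mathcal C}$ for level $m$ of a vector $x$, and let

$$Z=\{x:x\text{ does not depend on }j\}+\{x:x_{m-1}=U_mx_m\text{ for }2\le m\le L\}.$$

Each summand has dimension $N$. The first contains every vector that is constant on each level.

**(b)** *When $\mathcal F_g$ switches a node of level $g'$, the state is within distance $3\sqrt{g-g'+1}$ of $Z$. Here the node being switched is counted as off, and each level above $g$ is constant.*

Put $d=g-g'+1$. The state is a sum of three vectors:

- a vector that does not depend on $j$;
- the indicator of fewer than $d$ ancestors of the current node;
- the indicator $x$ of disjoint full trees, with at most $L$ roots on each of the levels $g',\dots,g$.

Let $\chi$ be the indicator of those roots. Then $\|\chi\|^2\le Ld$ and $x_{m-1}=U_mx_m+\chi_{m-1}$. Define $e_1=0$ and $e_m=U_m^{-1}(e_{m-1}+\chi_{m-1})$. Then $x+e$ lies in the second summand of $Z$. Also $\|e\|\le L^{-1/2}(\|e\|+\|\chi\|)$, so

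$$\|e\|\le\frac{\sqrt{Ld}}{\sqrt L-1}\le2\sqrt d.$$

The ancestors add at most $\sqrt d$ to the distance. This proves (b).

**Step 2: nesting.** The items are the elements of $[L]\times\mathcal C^L$, so there are $D=LN^L$ of them. For an *address* $\alpha\in\mathcal C^i$, the *depth-$i$ block* $[g,\alpha]$ consists of the $N^{L-i}$ items with that prefix.

A depth-$L$ block is switched by flipping its single item. For $i<L$, suppose the blocks $[g'',\alpha]$ with $g''<g$ are off. We switch $[g,\alpha]$ on by running $\mathcal F_g$ with the depth-$(i+1)$ blocks $[g',\alpha a]$ as nodes. We switch it off by the reverse run. Property (a) supplies the precondition for every recursive call.

Switching on $[L],[L-1],\dots,[1]$ in this order gives a one-bit $(D,1)$-chain from $0$ to $\mathbf 1$.

**Step 3: approximation.** For $1\le i\le L$, let $Z_i$ consist of the signals with two properties:

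- they are constant on depth-$i$ blocks;
- for each $\alpha\in\mathcal C^{i-1}$, their array of values on the blocks $[g,\alpha a]$ belongs to $Z$.

Then $\dim Z_i\le k_i:=2N^i$.

Let $y$ be the state just before or just after a flip. The calls in progress switch blocks $[g_i,\alpha_i]$ of depths $i=0,\dots,L$, with $g_0\ge g_1\ge\dots\ge g_L$. A call touches only its own address, and when it finishes, all blocks at that address are constant. So the only depth-$i$ blocks on which $y$ can be nonconstant are the $[g,\alpha_i]$ with $g\le g_i$.

These blocks contain at most $2N^{L-i}$ ones. The block $[g_i,\alpha_i]$ accounts for at most $N^{L-i}$. If $i=L$, the lower blocks are off. If $i<L$, their ones lie in the trees of a single line or at the address $\alpha_{i+1}$. That involves at most $(L+1)^L+L\le N$ blocks of depth $i+1$, which hold at most $N^{L-i}$ items.

Delete these ones and apply (b) at the address $\alpha_{i-1}$. At every other address in $\mathcal C^{i-1}$, the array is constant on each level and so lies in $Z$. With $d_i=g_{i-1}-g_i+1$, we obtain

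$$\operatorname{dist}(y,Z_i)^2\le\big(3\sqrt{d_i}+\sqrt2\big)^2N^{L-i}\le20\,d_iN^{L-i}=\frac{40\,d_iD}{Lk_i}.$$

The $d_i$ telescope, and $\sum_id_i\le2L$. Hence every member of the chain satisfies

$$\sum_{i=1}^Lk_i\operatorname{dist}(y,Z_i)^2\le80D.$$

For any distribution $\nu$ on the chain, some $i\le L-1$ therefore has

$$\mathcal E_{k_i}(\nu)\le\frac{80D}{(L-1)k_i},\qquad k_i\le\frac{2D}{LN}\le\frac D{36}.$$

Finally, $\log D=\Theta(L^2\log L)$, so $L\ge c\sqrt{\log D/\log\log D}$. ∎
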